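# Limits of Reusing Combinatorial Structure: Iterative Projections with a Fixed Linear Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected gradient descent (PGD) over a submodular base polytope projects a sequence of nearby points. Moondra, Mortagy and Gupta speed it up by carrying tight sets and active vertices from one projection to the next. We show that such reuse has no general amortized guarantee, even when the loss is one fixed linear function. We construct a planar graph with $n$ edges on whose spanning tree polytope $2^{\Omega(n)}$ consecutive iterates lie on pairwise distinct faces. Exponentially many faces also occur for arbitrarily small step sizes and for the usual separable mirror maps. This is optimal up to the constant in the exponent: the face changes at most $2^{n+2}$ times on any base polytope, and $O(n^2)$ times on a cardinality-based one. We then prove that, on general base polytopes, computing the $T$-th iterate can require $\Omega(nT)$ calls to the greedy oracle, with $T=2^{\Omega(n)}$, whatever is stored between iterations. Finally, deciding whether a given inequality of a spanning tree polytope stays tight along the run is PSPACE-hard.

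## 1 Introduction

Linear optimization over a submodular base polytope $B(f)$ takes one run of the greedy algorithm. Projection is much more expensive, and methods such as mirror descent project in every iteration. Moondra, Mortagy and Gupta [1] proposed to share work between these projections. Their tools INFER tight sets from an earlier projection, REUSE its active vertices, RESTRICT the greedy oracle to the inferred face, and ROUND the result to the exact projection. The savings are largest when consecutive projections lie on the same face, and their experiments with noisy linear losses show large speedups.

The guarantees in [1] concern one projection at a time. One would hope for a guarantee over the whole run, at least when the losses do not vary: the face should change only polynomially often, or the average projection should cost only a few greedy calls. This leads to the following question.

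> *If the loss never changes, must the combinatorial structure of the projections become reusable after polynomially many changes?*

We study the simplest case, a fixed linear loss $\langle c,x\rangle$:

$$y_t=x_{t-1}-\eta_t c,\qquad x_t=\Pi_{B(f)}(y_t). \tag{1}$$

Here $\Pi$ is Euclidean projection and $\eta_t>0$. No adversary chooses the points $y_t$, and the underlying optimization problem is solved by a single greedy call. The answer is nevertheless negative.

| Setting | Face changes along (1) | Where |
|---|---|---|
| Cardinality-based $f$ | at most $2n(n+1)+2$ | Theorem 1 |
| Any $f$, integral $c$ | at most $4n(\lVert c\rVert_1+1)+2$ | Theorem 1 |
| Any $f$, any $c$ | at most $2^{n+2}$ | Theorem 1 |
| Spanning trees of planar graphs | can reach $2^{(n-1)/11}$ | Theorem 3 |

*Table 1. Bounds for a ground set of size $n$. The upper bounds hold for all step sizes and all horizons.*

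Our results are as follows.

(i) *A new face in every iteration.* On the spanning tree polytope of a planar graph, exponentially many consecutive iterates can lie on distinct faces, while all the points $y_t$ are arbitrarily close to one vertex (Theorem 3). A second instance has exponentially many faces for every schedule $\eta_t\le1$ with divergent sum (Theorem 4). The construction extends to uniformly separable mirror maps (Theorem 5).

(ii) *No amortization of greedy calls.* For a weighted sum of two matroid rank functions, any randomized algorithm needs $nT/36$ greedy calls to compute $x_T$, where $T=2^{\Omega(n)}$ (Theorem 6). It may store everything it has seen, and it need not output the earlier iterates. In comparison, a Frank–Wolfe iteration uses one call.

(iii) *Inference over many steps.* It is PSPACE-hard to decide whether a given rank inequality is tight at every iterate, even for minimum spanning trees (Theorem 7).

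All three follow from one construction, in which PGD near a single vertex of a spanning tree polytope simulates a network of delays and coincidence detectors (Section 4).

**Related work.** With small steps, (1) approaches the steepest descent path that underlies the gravitational method for linear programming [5]. Morin, Prabhu and Zhang [6] showed that this method is exponential on specially built linear programs. In a matroid polytope the constraint coefficients cannot be tuned, and we know of no earlier superpolynomial example for (1) on any base polytope.

Gupta, Mortagy and Pokutta [4] study the curve $\eta\mapsto\Pi(x_0-\eta c)$ traced by a single step, and bound its breakpoints linearly for simplices and cubes. That curve differs from the trajectory of (1), and our results do not address their conjecture about it. Parametric problems of that kind go back to Carstensen [12].

Chatziafratis, Roughgarden and Wang [10] proved PSPACE-hardness for online gradient descent, using a sequence of different losses to drive the computation. Hardness is also known for the simplex method [8, 9] and for nonconvex gradient descent [11]. Chakrabarty, Lee, Sidford and Wong [13] proved that one submodular minimization needs $\Omega(n)$ greedy calls. Theorem 6 gives the same order per iteration over an exponentially long run. For positive results on warm starts over base polyhedra, see [14].

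We borrow three ideas: doubling the number of events at each stage of a network [7, 8], computing with circuits over sets of integers [16], and hiding a circuit-hyperplane in a uniform matroid [15].

## 2 Preliminaries

**Base polytopes and prices.** Let $f:2^E\to\mathbb R$ be monotone and submodular, with $f(\emptyset)=0$ and $|E|=n$. Its base polytope is

$$B(f)=\{x: x(S)\le f(S)\text{ for all }S\subseteq E,\ x(E)=f(E)\}.$$

The function is *cardinality-based* if $f(S)$ depends only on $|S|$. A set $S$ is *tight* at $x$ if $x(S)=f(S)$. We write $F(x)$ for the minimal face containing $x$, and say that step $t$ *changes the face* if $F(x_t)\ne F(x_{t-1})$.

The *velocity* and the *price* in step $t$ are

$$q_t=(x_t-x_{t-1})/\eta_t,\qquad p_t=c+q_t=(x_t-y_t)/\eta_t.$$

By first-order optimality, a point $x_t\in B(f)$ is the projection of $y_t$ if and only if it minimizes $\langle p_t,\cdot\rangle$ over $B(f)$. By the greedy algorithm [2, 3], this holds if and only if every *level set* $\{e:p_t(e)\le\alpha\}$ is tight at $x_t$.

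**Properties of projections.** Projection onto a closed convex set satisfies $\|\Pi y-\Pi y'\|^2\le\langle\Pi y-\Pi y',y-y'\rangle$. In particular it is non-expansive. The first part of the next lemma is a standard property of proximal iterations [17].

**Lemma 1.** *We have $\|q_{t+1}\|\le\|q_t\|$, with equality only if $q_{t+1}=q_t$. If step $t$ does not change the face, then $q_t$ depends only on $c$ and $F(x_t)$.*

*Proof.* Optimality gives $\langle p_t,q_{t+1}\rangle\ge0\ge\langle p_{t+1},q_{t+1}\rangle$. Hence $\langle q_t-q_{t+1},q_{t+1}\rangle\ge0$, and so $\|q_t\|^2\ge\|q_{t+1}\|^2+\|q_t-q_{t+1}\|^2$. If the face does not change, then $q_t$ is parallel to it and $c+q_t$ is orthogonal to it. This determines $q_t$. ∎

## 3 Upper Bounds on the Number of Face Changes

We first show how large an example can be, and in which cases an amortized guarantee does hold.

**Theorem 1 (Number of face changes).** *For any $x_0\in B(f)$ and any step sizes, let $N$ be the number of distinct pairs $(|S|,c(S))$, where $S$ ranges over the nonempty level sets of $p_1,p_2,\dots$. Then (1) changes the face at most $4N+2$ times. Moreover:*

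1. *$N\le2^n-1$;*
2. *$N\le n(\|c\|_1+1)$ if $c$ is integral;*
3. *$N\le\binom{n+1}2$ if $f$ is cardinality-based.*

The proof shows that the prices increase in the majorization order, and charges each increase to one of the $N$ pairs. It is given in Appendix A.

## 4 Pulse Networks over Spanning Tree Polytopes

### 4.1 PGD near a star

Let $G=(V,W)$ be a simple graph. We call its edges *wires*. Form $\hat G$ by adding a root joined to every node $v$ by a *spoke*, which we also denote by $v$. The ground set is $E=V\cup W$, and $\mathcal P$ is the spanning tree polytope of $\hat G$.

The star $\mathbf 1_V$ is a vertex of $\mathcal P$. So is $\chi_{e,v}=\mathbf 1_V+\mathbf 1_e-\mathbf 1_v$, for each wire $e$ and each end $v$ of $e$. Given *loads* $\lambda(e,v)\ge0$ with sum at most $1$, put

$$x(\lambda)=\mathbf 1_V+\sum_{e,v}\lambda(e,v)(\mathbf 1_e-\mathbf 1_v)\in\mathcal P.$$

Write $\lambda(e)$ for the total load on wire $e$ and $\lambda(v)$ for the total load at node $v$.

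**Lemma 2 (One step in terms of loads).** *Suppose that loads $\lambda,\lambda'$ and a vector $p$ satisfy, for all nodes and wires,*

$$\lambda'(v)-\lambda(v)=\eta(c_v-p_v),\qquad \lambda'(e)-\lambda(e)=\eta(p_e-c_e), \tag{2}$$

$$p_e\ge p_v\ \text{ for each end $v$ of $e$, with equality if }\lambda'(e,v)>0. \tag{3}$$

*Then $x(\lambda')=\Pi_{\mathcal P}(x(\lambda)-\eta c)$, and the price in this step is $p$.*

*Proof.* Equation (2) says that $p=c+(x(\lambda')-x(\lambda))/\eta$. By (3), the star is a minimum spanning tree for $p$, and so is each $\chi_{e,v}$ with $\lambda'(e,v)>0$. The point $x(\lambda')$ is a convex combination of these trees. ∎

Conditions (2) and (3) are preserved when loads, costs and prices are multiplied by a common positive number. We may therefore ignore the bound on the total load and scale at the end.

### 4.2 Simulating a network

**Definition 1 (Pulse network).** A pulse network is a simple directed graph with layers $0,\dots,L$, in which every wire goes from one layer to the next. Layer $0$ consists of a single source, and all other nodes have a parent. Each node has a *threshold* $\kappa_v\in\{1,2\}$ and an integer *delay* $d_v\ge0$.

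The source has delay $0$ and fires only in slot $0$. If $u$ fires in slot $j$, a pulse arrives at each child of $u$ in slot $j+d_u$. A node $v$ fires in a slot if exactly $\kappa_v$ pulses arrive at it in that slot. The network is *admissible* if:

- **(A1)** all parents of a node have the same delay;
- **(A2)** at most $\kappa_v$ pulses arrive at $v$ in any slot, and different arrival slots of $v$ are more than $d_v$ apart;
- **(A3)** for each wire $uv$, different firing slots of $u$ are more than $d_u+d_v$ apart.

We say that a node $v$ *runs* in step $t$ if $p_t(v)>0$.

**Theorem 2 (Simulation).** *Given an admissible network $G$ with delays written in binary, one can compute in polynomial time a rational cost $c$ and rational initial loads with the following properties. The star is the unique minimum spanning tree. With $\eta_t=1$, the iterates of (1) on $\mathcal P$ have the form $x(\lambda_t)$, and no coordinate of any $p_t$ is zero. Furthermore:*

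*(a) A node $v$ in layer $\ell\ge1$ runs in step $t$ if and only if $2\ell+4j\le t\le2\ell+4j+4d_v$ for some firing slot $j$ of $v$.*

*(b) Let $e=uv$ be a wire and $t\ge1$. If $u$ runs in step $t$, then $\lambda_t(e,u)>0$. Otherwise $p_t(e)>p_t(u)$.*

*(c) Let $v$ lie in layer $\ell\ge1$, with $\kappa_v=1$ and $d_v=0$. Then $x_t(v)<1$ if and only if either $t=2\ell-1+4j$ for a firing slot $j$ of $v$, or $v$ has a child and runs in step $t$.*

In the construction, a pulse is a load on an incoming wire of $v$. While that load drains, (3) forces $v$ and the wire to share a price. This price is slightly above the costs of the outgoing wires, so they slowly collect load at $v$. When the incoming wire is empty, the price of $v$ drops, and part of the collected load moves to the children. A node of threshold $2$ needs two draining wires to reach the required price. Appendix B gives the costs and the exact trajectory.

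By (b), a node $u$ with an outgoing wire $e$ runs in step $t$ if and only if $\chi_{e,u}\in F(x_t)$. Thus *the face determines which of these nodes run*.

## 5 Lower Bounds for Reusing Combinatorial Structure

### 5.1 A new face in every iteration

The *counter* $G_k$ has nodes $A_0,\dots,A_k$, with source $A_0$, and for each $i=1,\dots,k$ two paths

$$A_{i-1}\to B_i\to B_i'\to A_i,\qquad A_{i-1}\to D_i\to D_i'\to A_i.$$

All thresholds are $1$. Node $D_i$ has delay $2^{k-i}$, and all other delays are $0$. By induction, $A_i$ fires at the multiples of $2^{k-i}$ in $[0,2^k)$. The pulses reaching $A_i$ along the two paths never coincide, and the firing slots of $A_{i-1}$ are spaced by twice the delay of $D_i$. Hence $G_k$ is admissible.

The graph $G_k$ is a chain of hexagons, so it is outerplanar. Therefore $\hat G_k$ is planar. It has $11k+1$ edges.

**Theorem 3 (Exponentially many faces).** *Let $k\ge1$, $T=2^k$ and $\epsilon>0$. On the spanning tree polytope of $\hat G_k$ there are $c$ and $x_0$ such that, with $\eta_t=1$, the faces $F(x_0),\dots,F(x_T)$ are pairwise distinct, and every $y_t$ is within distance $\epsilon$ of the unique minimum spanning tree.*

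*Proof.* Apply Theorem 2 and consider the steps $6k\le t\le6k+2^k$. We show that $F(x_t)$ determines $t$ in this range.

First we recover $t$ modulo $4$. Node $A_k$ lies in layer $3k$ and fires in every slot of $[0,2^k)$, and in each such slot exactly one of its parents fires. By (a) and (c), modulo $4$:

- $x_t(A_k)<1$ if and only if $t\equiv6k-1$;
- a parent of $A_k$ runs if and only if $t\equiv6k-2$;
- a parent $u$ of $A_k$ has $x_t(u)<1$ if and only if $t\equiv6k-3$ or $t\equiv6k-2$.

Each of these conditions depends only on $F(x_t)$.

Next, let $\beta_i(t)$ be the indicator that $D_i$ runs and $B_i$ does not. Both nodes lie in layer $3i-2$. By (a), for $6i-3\le t<6i-3+4\cdot2^k$,

$$\beta_i(t)=1\iff (t-6i+3)\bmod(8\cdot2^{k-i})<4\cdot2^{k-i}.$$

Since $2k\le2^k$, this formula covers our range for every $i$. If $t\ne t'$ lie in the range and are congruent modulo $4$, then $t-t'$ is an odd multiple of $4\cdot2^{k-i}$ for some $i\in\{1,\dots,k\}$. For that $i$ we have $\beta_i(t)\ne\beta_i(t')$.

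Finally, rename step $6k$ as step $0$, and scale the loads and costs until all $y_t$ are within $\epsilon$ of the star. ∎

For later use we record what the proof gives after this renaming:

> $(\ast)$ If $t\ne t'$ lie in $\{0,4,8,\dots\}\cap[0,T]$, then some node with a child runs in exactly one of the two steps.

The next two results show that neither the step size nor the Euclidean geometry is responsible for the example.

**Theorem 4 (All step sizes).** *On the same polytope there are $c$ and $x_0$ such that, for every sequence $\eta_t\in(0,1]$ with $\sum_t\eta_t=\infty$, the iterates have at least $2^{k+1}$ distinct minimal faces.*

**Theorem 5 (Mirror descent).** *Let $\phi(x)=\sum_e\varphi(x_e)$, where $\varphi$ is strictly convex, twice continuously differentiable near $1/2$, and satisfies $\varphi''(1/2)>0$. Let $D_\phi$ be its Bregman divergence. For each $k\ge2$ there is a planar multigraph with $22k+2$ edges, with spanning tree polytope $\mathcal Q$, together with $c$ and $x_0$, such that the iterates*

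$$x_t=\operatorname*{argmin}_{x\in\mathcal Q}\ \langle c,x\rangle+D_\phi(x,x_{t-1}),\qquad t\le2^k,$$

*have at least $2^{k-2}$ distinct minimal faces.*

Theorem 5 covers the generalized KL, Itakura–Saito and logistic divergences considered in [1]. Both proofs are in Appendix C.

### 5.2 Greedy calls cannot be amortized

A face can change in every step and still be cheap to update. We now show that each new face can also carry new information about $f$.

A *chain query* returns the values of $f$ on all sets of a chain $S_1\subset S_2\subset\cdots$. One chain query implements an evaluation of $f$, a greedy call, or a greedy call restricted to a face as in [1].

**Theorem 6 (Linear cost per iteration).** *Let $k\ge2$, $n=33k+3$ and $T=2^k$. There are $c$, $x_0$ and a finite family of monotone submodular functions on $n$ elements, each with $x_0\in B(f)$, for which the following holds. Suppose that a randomized algorithm outputs the iterate $x_T$ of (1), with $\eta_t=1$, with probability at least $2/3$ for every function in the family. Then on some member it makes at least $nT/36$ chain queries in expectation.*

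*Each function is a weighted sum of two matroid rank functions, and all numbers have polynomially many bits.*

The algorithm may know $c$, $x_0$ and the family, and may use unlimited time and memory. For comparison, $n+1$ greedy calls always suffice to certify one projection from scratch: $n$ vertices establish feasibility by Carathéodory's theorem, and one more establishes optimality.

*Proof.* Take the instance of Theorem 3, scaled so that its cost $\bar c$ has norm at most $1/2$. Denote its iterates and prices by $\bar x_t$ and $\bar p_t$, and its ground set by $E_1$. Put $m=|E_1|=11k+1$. Let $E_2$ be a copy of $E_1$, and let $Z$ consist of $m$ further elements.

*The unperturbed run.* Let $f_0$ be the rank function of the direct sum of the graphic matroid on $E_1$, its dual on $E_2$, and loops on $Z$. Then

$$B(f_0)=\mathcal P\times(\mathbf 1-\mathcal P)\times\{0\}.$$

For $c=(\bar c,-\bar c,0)$, the points $(\bar x_t,\mathbf 1-\bar x_t,0)$ form a run of (1), with prices $(\bar p_t,-\bar p_t,0)$.

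Let $S_t$ be the set of elements with negative price. No coordinate of $\bar p_t$ is zero, so $S_t$ contains exactly one copy of each edge, and $|S_t|=m$. By $(\ast)$, the sets $S_4,S_8,\dots,S_T$ are distinct.

*The family.* Let $\mathcal C$ consist of the $mT/4$ sets $S_t\cup\{z\}$ with $t\in\{4,8,\dots,T\}$ and $z\in Z$. Put $g(S)=\min\{|S|,m+1\}$. For $C\in\mathcal C$, let $g_C$ agree with $g$ except that $g_C(C)=m$. This is the rank function of the matroid whose bases are all $(m+1)$-sets other than $C$. The family consists of

$$f=f_0+\epsilon g\qquad\text{and}\qquad f_C=f_0+\epsilon g_C\quad(C\in\mathcal C).$$

Choose an $m$-set $U\subseteq E_1\cup E_2$ that contains both copies of some edge, so that $U\ne S_t$ for all $t$. Then

$$x_0=(\bar x_0,\mathbf 1-\bar x_0,0)+\epsilon(\mathbf 1_U+\mathbf 1_Z/m)$$

lies in all of these base polytopes.

*Choice of $\epsilon$.* Let $x,x'$ be the projections of a point $y$ onto two convex sets at Hausdorff distance $\Delta$. Adding their optimality conditions gives

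$$\|x-x'\|^2\le(\|y-x\|+\|y-x'\|)\Delta.$$

Each of our polytopes is within Hausdorff distance $\epsilon\sqrt n$ of $B(f_0)$. By non-expansiveness, for $\epsilon\le1/n$ the first $T$ iterates and prices differ from the unperturbed ones by $O(Tn^{1/4}\sqrt\epsilon)$. The coordinates of $\bar p_t$ are nonzero rationals with polynomially many bits. We can therefore choose $\epsilon$, with polynomially many bits, so that for every function in the family and every $1\le t\le T$, both $S_t$ and $S_t\cup Z$ are level sets of $p_t$. Both sets are then tight at $x_t$.

*The coordinates in $Z$.* The face on which these two sets are tight is a product of the base polytopes of three minors [3]. Since $c$ vanishes on $Z$, the vector $x_t|_Z$ is the projection of $x_{t-1}|_Z$ onto the middle factor. That factor is the simplex $\{x\ge0:x(Z)=\epsilon\}$, with one exception: for $f_C$ with $C=S_t\cup\{z\}$, it is the facet $x_z=0$ of this simplex.

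Under $f$, therefore, $x_T|_Z=(\epsilon/m)\mathbf 1_Z$. Under $f_C$, the point $x_t|_Z$ moves to that facet at some step and stays there. So $x_T$ distinguishes $f$ from every $f_C$.

*Counting queries.* With the same random choices, the algorithm behaves identically on $f$ and $f_C$ unless it queries a chain containing $C$. On input $f$, it must therefore query each $C$ with probability at least $1/3$. All members of $\mathcal C$ have the same size, so a chain contains at most one of them. The expected number of queries is at least $|\mathcal C|/3=nT/36$. ∎

### 5.3 Inferring tight sets many steps ahead

The INFER tool of [1] gives a sufficient condition for a tight set to survive to the next projection. One might seek an efficient test that recognizes exactly the sets that stay tight for the whole run. Unless $\mathrm P=\mathrm{PSPACE}$, there is none.

**Theorem 7 (Hardness of inference).** *Consider (1) with $\eta_t=1$ on a spanning tree polytope. The input consists of the graph, rational $c$ and $x_0$, an edge $e$, an integer $T$ in binary, and a rational $\alpha>0$. It is PSPACE-complete to distinguish between the following cases:*

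1. *$x_t(e)=1$ for all $t\ge0$;*
2. *$x_T(e)\le1-\alpha$.*

The reduction uses one slot for each truth assignment of a quantified Boolean formula, and uses delays to bring together the two values needed by each quantifier. See Appendix C.3.

## 6 Conclusion

For a fixed linear loss, the worst-case number of face changes of PGD is $2^{\Theta(n)}$, already on spanning tree polytopes of planar graphs. On general base polytopes, no reuse of earlier work brings the average cost of an exact iterate below $\Omega(n)$ greedy calls. An amortized guarantee for the tools of [1] thus needs further assumptions. Theorem 1 gives two that bound the number of face changes: a cardinality-based function, or small integer costs.

Our lower bounds concern exact iterates and their faces, which is what the inference and rounding tools of [1] compute. The examples use exponentially different scales, and Theorem 1 shows that exponentially large integer costs are necessary. They imply no lower bound on regret or on coarse approximations of the run. We leave open whether a small random perturbation of $c$ makes the expected number of face changes polynomial.

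## Appendix A. Missing proofs in Section 3

**Proof of Theorem 1.** Let $\Gamma_t(j)$ be the sum of the $j$ smallest entries of $p_t$. This function is convex in $j$, and it is affine between the sizes of consecutive level sets of $p_t$.

A level set $S$ of $p_t$ is tight at $x_t$. Hence $x_t(S)$ is at least $x_{t-1}(S)$ and at least $x_{t+1}(S)$, which gives

$$\Gamma_{t+1}(|S|)\le p_{t+1}(S)\le c(S)\le p_t(S)=\Gamma_t(|S|). \tag{4}$$

By convexity, $\Gamma_{t+1}\le\Gamma_t$ everywhere.

Suppose that $\Gamma_{t+1}=\Gamma_t$. Then the two price vectors have the same multiset of entries. By (4), each level set $S$ of $p_t$ carries the $|S|$ smallest entries of $p_{t+1}$. Thus $p_{t+1}=p_t$.

Now suppose that $p_{t+1}\ne p_t$. Some level set $S$ of $p_{t+1}$ has $\Gamma_{t+1}(|S|)<\Gamma_t(|S|)$, since otherwise convexity would give $\Gamma_t\le\Gamma_{t+1}$. Applying (4) in step $t+1$ yields

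$$\Gamma_{t+2}(|S|)\le c(S)<\Gamma_t(|S|).$$

Charge $t$ to the pair $(|S|,c(S))$. Since $\Gamma_t$ is nonincreasing in $t$, no index $t'\ge t+2$ is charged to the same pair. The velocity therefore changes at most $2N$ times, and the trajectory consists of at most $2N+1$ line segments. The minimal face is constant on the relative interior of a segment, so each segment accounts for at most two face changes. This proves the bound $4N+2$.

Parts 1 and 2 follow by counting. For part 3, note that $B(f)$ is invariant under permutations of the coordinates. Let $x=\Pi(y)$. Comparing $y$ with the vector obtained by swapping its coordinates $i$ and $j$ gives $(x_i-x_j)^2\le(x_i-x_j)(y_i-y_j)$. Hence

$$y_i\ge y_j\ \Longrightarrow\ 0\le x_i-x_j\le y_i-y_j. \tag{5}$$

Number the elements so that $c_1\le\dots\le c_n$. Let $\pi_t$ list them by nonincreasing $y_t$, breaking ties by increasing index. By (5), $p_t$ is nondecreasing along $\pi_t$, so its level sets are prefixes of $\pi_t$.

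If $i<j$ and $y_t(i)\ge y_t(j)$, then (5) gives $x_t(i)\ge x_t(j)$, and therefore $y_{t+1}(i)\ge y_{t+1}(j)$. The inversion set of $\pi_t$ can thus only shrink. The whole sequence of orders is obtained by at most $\binom n2$ adjacent transpositions, each of which changes one prefix. Hence $N\le n+\binom n2$. ∎

## Appendix B. Missing proofs in Section 4

**Proof of Theorem 2.** We write down the costs and the whole trajectory, and then verify (2) and (3).

*Costs.* Put $r_v=4d_v+1$. Let $R$ be the maximum of all $r_v$ and all out-degrees, and set

$$K=200R^3,\qquad h_\ell=K^{L-\ell}.$$

We proceed from the last layer to the first. For $v$ in layer $\ell$, let $\sigma_v=\sum_w(h_\ell-\theta_w)$, where $w$ ranges over the children of $v$. If $\ell\ge1$, let $\rho$ be the common value of $r_u$ over the parents $u$ of $v$, and define

$$\delta_v=\frac{\rho(h_{\ell-1}-h_\ell)+\sigma_v}{\rho+(\kappa_v+1)(r_v+1)},\qquad \theta_v=h_\ell+\delta_v,\qquad c_v=h_\ell+\sigma_v-\kappa_v\delta_v. \tag{6}$$

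Every wire entering $v$ has cost $\theta_v$. The spoke of the source has cost $-Kh_0$.

Fix $v$ in layer $\ell\ge1$. We drop the subscript $v$ except on $c_v$, and write $h=h_\ell$ and $H=h_{\ell-1}=Kh$. We claim that

$$0\le\sigma\le Rh,\qquad 25R^2h\le\delta<H-h. \tag{7}$$

By induction, each child $w$ has $0<\theta_w<h$, which bounds $\sigma$. The upper bound on $\delta$ follows from $\sigma<4(H-h)$. For the lower bound, $(\kappa+1)(r+1)\le6R$ gives $\delta\ge(H-h)/(7R)\ge H/(8R)=25R^2h$.

Let $M=\rho(H-\theta)$. From (6),

$$\theta-c_v=(\kappa+1)\delta-\sigma,\qquad M=(\theta-c_v)+(\kappa+1)r\delta. \tag{8}$$

*The trajectory.* Suppose that $a\ge1$ pulses arrive at $v$ in slot $j$. Call the wires that bring them *carriers*, and put

$$s=2\ell-1+4j,\qquad b=\frac{(\kappa+1)r\delta}{a+1}.$$

The following table gives the prices during each step and the loads at its end. Here $1\le i\le r$. If $v$ fires, then $a=\kappa$ and $b=r\delta$. If it does not, then $a=1$, $\kappa=2$ and $b=3r\delta/2$.

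| Step | Price of $v$ | Price of a carrier | Load of a carrier at $v$ | Load of $vw$ at $v$ |
|---|---|---|---|---|
| $s$ | $c_v-ab$ | $c_v-ab$ | $b$ | $0$ |
| $s+i$, firing | $h$ | $h$ | $(r-i)\delta$ | $i(h-\theta_w)$ |
| $s+r+1$, firing | $c_v+r\sigma$ | $\theta$ | $0$ | $0$ |
| $s+i$, not firing | $(c_v+\theta)/2$ | $(c_v+\theta)/2$ | $b-i(\theta-c_v)/2$ | $0$ |
| $s+r+1$, not firing | $c_v+r\sigma/2$ | $\theta-r\sigma/2$ | $0$ | $0$ |

In the second row, the outgoing wires $vw$ also have price $h$. Each wire from the source $u$ to a child $w$ initially has load $h_0-\theta_w$ at $u$. In step $1$ these loads vanish, and $u$ has price $c_u+\sigma_u$. Every load not specified is zero, and every price not specified equals the cost.

*The prescriptions are consistent.* If a parent $u$ fires, with first step $s_u$, its pulse arrives at $v$ in step $s_u+r_u+1$. By then the wire $uv$ has collected load $M$ at $u$.

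Node $v$ is occupied from step $s$ to step $s+r+1$. By (A2), its next arrival is in step $s+r+3$ or later. The wire $uv$ is occupied from step $s_u+1$ to step $s_u+r_u+r_v+2$. By (A3), its next use begins no earlier than

$$s_u+4(d_u+d_v+1)+1=s_u+r_u+r_v+3.$$

All loads are nonnegative. In particular, by (8), the load in the fourth row decreases to $r\sigma/2$.

*Verification of (2).* In the five rows, the total load at $v$ changes by

$$ab,\qquad \sigma-\kappa\delta,\qquad -r\sigma,\qquad -(\theta-c_v)/2,\qquad -r\sigma/2.$$

Each of these equals $c_v$ minus the price of $v$. The total load on a carrier changes by

$$b-M,\qquad -\delta,\qquad 0,\qquad -(\theta-c_v)/2,\qquad -r\sigma/2.$$

Each of these equals the price of the carrier minus $\theta$; for the first we use (8). In the second row an outgoing wire gains $h-\theta_w$, which is its price minus its cost. The source and the unoccupied elements satisfy (2) by definition.

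*Verification of (3).* Outside the second row, including when $v$ is unoccupied, (7) gives

$$-4RH\le c_v-2r\delta\le p_t(v)\le h+(r+1)\sigma-\delta/2\le-9R^2h. \tag{9}$$

The price of the source is likewise at most $-9R^2h_0$. So a node runs exactly in the second row.

Consider a wire $e=uv$. Its price is either $p_t(v)$, or one of $H$, $\theta$ and $\theta-r\sigma/2$. By (7), these three numbers exceed $h$, and $h\ge p_t(v)$. The wire has load at $v$ only when its price is $p_t(v)$. This proves (3) at $v$.

If $u$ runs, then $p_t(e)=p_t(u)=H$. Otherwise $e$ has no load at $u$, and (9), applied in both layers, gives

$$p_t(u)\le-9R^2H<-4RH\le p_t(v)\le p_t(e).$$

This proves (3) at $u$, and also property (b).

*Conclusion.* No wire has load above $Rh_0$. After dividing all loads, costs and prices by $|W|Rh_0$, Lemma 2 applies in every step. Properties (a) and (c), and the absence of zero prices, follow from the table and (9). Spokes have negative costs and wires have positive costs, so the star is the unique optimum.

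Before scaling, the denominators of all costs divide the product of the denominators displayed in (6). This product is at most $(7R)^{|V|}$. Hence all costs, loads and prices have polynomial encoding length. ∎

## Appendix C. Missing proofs in Section 5

### C.1 Proof of Theorem 4

We construct a trajectory in continuous time and compare the iterates with it.

Use the costs (6) on $G_k$, with $r_v+1$ replaced by $r_v$ and with $K$ as a free parameter. Asymptotic notation refers to $K\to\infty$ with $k$ fixed. Let $v$ lie in layer $\ell$ and have a parent $u$. Then $\delta_v$, $\theta_v$ and $-c_v$ are all asymptotic to $h_{\ell-1}r_u/(r_u+2r_v)$, so

$$\frac{h_{\ell-1}-\theta_v}{2\delta_v}\longrightarrow\frac{r_v}{r_u}. \tag{10}$$

*The continuous trajectory.* A node $v$ in layer $\ell$ that has received load $b$ on a carrier goes through two phases.

1. *Run.* For time $b/\delta_v$, the node, its carrier and its outgoing wires have price $h_\ell$. The carrier drains at rate $\delta_v$, and each $\lambda(vw,v)$ grows at rate $h_\ell-\theta_w$.

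2. *Release.* Let $I$ be the current set of children with $\lambda(vw,v)>0$. The node $v$, the nodes $w\in I$ and the wires $vw$ with $w\in I$ have price
$$\mu=\frac{c_v+\sum_{w\in I}(\theta_w+c_w)}{2|I|+1}.$$
The load $\lambda(vw,v)$ falls at rate $\theta_w+c_w-2\mu$, and $\lambda(vw,w)$ grows at rate $c_w-\mu$. When the former reaches zero, $w$ leaves $I$ and begins its own run. The phase ends when $I$ is empty.

The source begins a release at time $0$, with loads $h_0-\theta_w$. Unoccupied elements have price equal to cost. Substitution shows that these rates satisfy (2).

In a release, $-\mu=\Theta(Kh_\ell)$, whereas $\theta_w$ and $|c_w|$ are $O(h_\ell)$. Suppose that $v$ ran for time $r_v+o(1)$. Then its release takes time $O(1/K)$, and the child $w$ receives load $(1/2+o(1))\,r_v(h_\ell-\theta_w)$. By (10), $w$ runs for time $r_w+o(1)$.

By induction, the run of $v$ for firing slot $j$ occupies the interval $[\ell-1+4j,\ \ell-1+4j+r_v]$, up to $o(1)$ at each end. By (A2) and (A3), successive uses of a node or a wire are separated by at least $2-o(1)$. Fix $K$ large enough that they do not overlap and that the costs and rates have the signs indicated above.

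A node in layer $\ell$ now has price $h_\ell$ when it runs, and a negative price otherwise. A wire $e=uv$, with $v$ in layer $\ell$, is always in one of four states:

- it is empty, $u$ is not running, and $p_e=\theta_v$ exceeds both $p_u$ and $p_v$;
- it is loaded only at $u$, and $p_e=p_u=h_{\ell-1}>p_v$;
- it takes part in a release, and $p_e=p_u=p_v$;
- it is loaded only at $v$, and $p_e=p_v=h_\ell>p_u$.

Thus (3) holds. After scaling, we obtain a piecewise linear curve $x(\tau)$ in $\mathcal P$ with finitely many breakpoints. By Lemma 2, $x(\tau+\eta)=\Pi(x(\tau)-\eta c)$ whenever $(\tau,\tau+\eta)$ contains no breakpoint.

*Comparison with the iterates.* Let $\eta_t\le\eta^*$ for all $t$, and put $\tau_t=\eta_1+\dots+\eta_t$. A step that contains no breakpoint does not increase $\|x_t-x(\tau_t)\|$. Any other step increases it by at most $\eta^*(\|c\|+\max_\tau\|\dot x(\tau)\|)$. So the error is at most a constant times $\eta^*$, uniformly in $t$ and in the schedule.

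Along the curve, the coordinate $A_k$ drops below $1$ and returns to $1$ exactly $2^k$ times. Hence there is $\alpha>0$ such that, for small $\eta^*$, the iterates contain $2^{k+1}$ consecutive stretches over which this coordinate alternately falls and rises by at least $\alpha$.

Each step has length at most $\eta^*\|c\|$, and by Theorem 1 at most $2^{n+2}$ steps change the face. Take $\eta^*<\alpha/(2^{n+2}\|c\|)$. Each stretch then contains a step that keeps the face and moves the coordinate in the direction of that stretch.

Consecutive chosen steps have different velocities. By Lemma 1 their speeds strictly decrease, so their faces are pairwise distinct. Replacing $c$ by $\eta^*c$ gives the statement for $\eta_t\le1$. ∎

### C.2 Proof of Theorem 5

In $\hat G_k$, replace each spoke by two parallel edges and each wire by a path of two edges. The result is planar; let $\mathcal Q$ be its spanning tree polytope. A spanning tree of the new graph arises from one of $\hat G_k$ by taking one copy of each used spoke, both halves of each used wire, and one half of each unused wire.

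Define $\Psi:\mathcal Q\to\mathcal P$ by adding the two coordinates of each pair, and subtracting $1$ for wires. Define $\Phi:\mathcal P\to\mathcal Q$ by giving each copy of a spoke the value $x_v/2$ and each half of a wire the value $(1+x_e)/2$. These maps are inverse bijections between $\mathcal P$ and the points of $\mathcal Q$ that are equal on each pair. All coordinates of $\Phi(\mathbf 1_V)$ are $1/2$. So $\psi=\phi\circ\Phi$ has Hessian $\gamma I$ at the star, where $\gamma=\varphi''(1/2)/2$.

Let $\bar c,\bar x_t,\bar p_t$ come from Theorem 3, and put $z_t=\mathbf 1_V+\epsilon(\bar x_t-\mathbf 1_V)$. By scaling, $z_t$ is the PGD run for the cost $\epsilon\bar c$. Give both edges of the pair $e$ the cost $\gamma\epsilon\bar c_e$, and start mirror descent at $\Phi(z_0)$. By symmetry and strict convexity, its iterates have the form $\Phi(x_t)$, where $x_t$ minimizes

$$\gamma\epsilon\langle\bar c,x-x_{t-1}\rangle+D_\psi(x,x_{t-1})$$

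over $\mathcal P$.

Let $\epsilon\to0$ with $k$ fixed and $t\le2^k$. This objective is convex, vanishes at $x_{t-1}$, and is positive at distance $C\epsilon$ from it, for a large constant $C$. By induction, $x_t=\mathbf 1_V+O(\epsilon)$. By first-order optimality, $x_t$ minimizes $\langle p_t,\cdot\rangle$ over $\mathcal P$, where

$$p_t=\epsilon\bar c+\frac{\nabla\psi(x_t)-\nabla\psi(x_{t-1})}{\gamma}=\epsilon\bar c+x_t-x_{t-1}+o(\epsilon).$$

Thus $x_t=\Pi(x_t-p_t)=\Pi(x_{t-1}-\epsilon\bar c+o(\epsilon))$. Non-expansiveness gives $x_t=z_t+o(\epsilon)$, and then $p_t=\epsilon\bar p_t+o(\epsilon)$.

Take distinct $t,t'\in\{4,8,\dots,2^k\}$. By $(\ast)$ we may assume that a node $u$ with an outgoing wire $e$ runs in step $t$ of the Euclidean run but not in step $t'$. By Theorem 2(b), $\bar x_t$ gives positive weight to the tree $\chi_{e,u}$, which is not optimal for $\bar p_{t'}$. Hence $\langle\bar p_{t'},\bar x_t-\bar x_{t'}\rangle>0$.

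For small $\epsilon$ it follows that $\langle p_{t'},x_t-x_{t'}\rangle>0$. The affine function $\langle p_{t'},\Psi(\cdot)\rangle$ is therefore minimized over $\mathcal Q$ at $\Phi(x_{t'})$ but not at $\Phi(x_t)$. These two points have different minimal faces. ∎

### C.3 Proof of Theorem 7

*Membership.* The projection of a rational point onto a spanning tree polytope can be computed in polynomial time, for example by the decomposition algorithm [3]. Simulate $T$ steps, rounding each result to a dyadic grid with Euclidean error at most $\alpha/(4T)$. This uses polynomial space. By non-expansiveness, the final error is at most $\alpha/4$.

*Operations on signals.* A *signal* is the set of firing slots of a node with delay $0$. The source provides the signal $\{0\}$. Each of the following operations adds at most two nodes and preserves admissibility.

- *Copy:* add a child of threshold $1$ and delay $0$. Repeated copies bring any two signals to distinct nodes of a common layer.
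- *Disjoint union:* add a common child of threshold $1$ and delay $0$.
- *Intersection:* add a common child of threshold $2$ and delay $0$.
- *Shift by $d$,* for a signal whose elements are more than $d$ apart: add a child of delay $d$, followed by a node of delay $0$, both of threshold $1$.

*Hardness.* Take a quantified Boolean formula $Q_{k-1}z_{k-1}\cdots Q_0z_0\ \xi(z)$. Identify an assignment with the slot $\sum_iz_i2^i$, and let $X_i^b$ be the set of slots with $z_i=b$.

To build $X_i^b$, start from $J=\{0\}$ and process $l=k-1,\dots,0$. Replace $J$ by $J\sqcup(J+2^l)$ if $l\ne i$, and by $J+b2^l$ if $l=i$. When $l$ is processed, the elements of $J$ are multiples of $2^{l+1}$, so the shift is allowed and the union is disjoint.

Represent a Boolean function on a set of slots by the pair $(Y,N)$ of signals on which it is true and false. The variable $z_i$ is $(X_i^1,X_i^0)$. Negation swaps the pair. The conjunction of two functions on the same set of slots is

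$$\bigl(Y\cap Y',\ N\sqcup(Y\cap N')\bigr),$$

and disjunction follows by De Morgan's law. This gives a pair for $\xi$.

Now eliminate the quantifiers in the order $i=0,\dots,k-1$. Before stage $i$, the pair $(Y,N)$ represents $Q_{i-1}z_{i-1}\cdots Q_0z_0\ \xi$ on the slots whose lowest $i$ bits are all $1$. Form the pairs

$$\bigl((Y\cap X_i^0)+2^i,\ (N\cap X_i^0)+2^i\bigr)\qquad\text{and}\qquad\bigl(Y\cap X_i^1,\ N\cap X_i^1\bigr).$$

The shifts are allowed, because the slots being shifted are congruent modulo $2^{i+1}$. Both pairs are defined on the slots whose lowest $i+1$ bits are $1$, and they give the values for $z_i=0$ and for $z_i=1$. Take their conjunction if $Q_i=\forall$, and their disjunction if $Q_i=\exists$.

At the end, $Y=\{2^k-1\}$ if the formula is true, and $Y=\emptyset$ otherwise. Let $v$ be a copy of $Y$, in layer $\ell$. The network has polynomial size. Apply Theorem 2, let $e$ be the spoke $v$, put $T=2\ell-1+4(2^k-1)$, and let $\alpha$ be the scaled value of $\delta_v$.

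If the formula is false, no pulse reaches $v$, and $x_t(e)=1$ for all $t$. If it is true, the first row of the table in Appendix B gives $x_T(e)=1-\alpha$. ∎
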